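# Drift and Stability of Newton's Method with Persistent Errors for Systems with Constant Rank Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method for systems with constant rank derivatives is studied when every residual carries an error of size at most $\varepsilon$. For smooth systems, near a manifold of least square solutions with small residual, isotropic random errors are shown to drive the iterates along the gradient ascent flow of a norm of the Moore-Penrose inverse of the derivative. If the system is analytic, a solution on this manifold can be stable under all small errors only if it is locally worst conditioned, and almost no solution is stable unless the level sets are parallel. For consistent systems whose derivative has Lipschitz constant $L$, the iteration started at a zero $\xi_0$ is shown to last $1/(8\alpha_0^2)+O(1/\alpha_0)$ steps in the worst case, where $\alpha_0=L\varepsilon\|f'(\xi_0)^\dagger\|^2$.

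*Mathematics subject classification:* 65H10, 65F20, 49M15.

*Key words:* Newton's method, Constant rank, Moore-Penrose inverse, Persistent errors, Stability.

## 1. Introduction

Let $f$ be a differentiable map from an open subset $U$ of a Euclidean space $\mathbb X$ into a Euclidean space $\mathbb Y$. We are concerned with the system $f(x)=0$ when the rank of $f'(x)$ is a constant $r$ with $1\le r<m=\dim\mathbb X$. Its least square solutions form the set

$$Z=\{\xi\in U:\ f'(\xi)^\dagger f(\xi)=0\},$$

where $\dagger$ denotes the Moore-Penrose inverse. Newton's method, in the form due to Ben-Israel [4], is

$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n). \tag{1.1}$$

Its local convergence to a point of $Z$ was proved by Dedieu and Kim [6] for analytic systems, and by Xu and Li [16] under Lipschitz conditions with $L$ average; see also [11]. One of the hypotheses in [16] is the small residual condition

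$$a(\xi)\overset{def}{=}\|f'(\xi)^\dagger\|^2\|f(\xi)\|\|f''(\xi)\|<1. \tag{1.2}$$

If the residual is measured or estimated anew at each step, the iteration actually performed is

$$x_{n+1}=x_n-f'(x_n)^\dagger\big(f(x_n)-b_n\big),\qquad \|b_n\|\le\varepsilon. \tag{1.3}$$

Near a zero with invertible derivative such errors do not accumulate: the iterates stay within $O(\varepsilon)$ of the zero forever, see [10, 17]. For nonisolated zeros, Zeng [18] proved that under a *fixed* perturbation of the system the rank-$r$ iteration converges to a point within $O(\varepsilon)$ of a solution. Errors that vary with $n$ are not covered by this result. To first order they are harmless, because every step of (1.3) is orthogonal to the level set of $f$ on which it starts. It is therefore natural to ask whether Newton's method stays at the solution it has found and, if not, where it goes and how fast. We have not found these questions in the literature.

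In this paper we answer them. The first three results below concern a smooth system and a component $M$ of $Z$ that contains a point satisfying (1.2).

- If $f$ is analytic, every stable solution in $M$ is a local *maximizer* of $\|f'(\xi)^\dagger v\|$ on $M$ for each $v$. Conversely, if $r=1$, every strict local maximizer of $\|f'(\xi)^\dagger\|$ is stable (Theorem 3.1).
- If $f$ is analytic, either its level sets near $M$ are parallel and all points of $M$ are stable, or the stable points have measure zero in $M$ (Theorem 3.2).
- Under small, independent, centered, isotropic errors, the iterates follow the gradient ascent flow of a weighted Frobenius norm of $f'^\dagger$, on the scale of $\varepsilon^{-2}$ steps (Theorem 3.3).
- Let $f'$ have Lipschitz constant $L$, let $x_0$ be a zero, and put $\alpha(x)=L\varepsilon\|f'(x)^\dagger\|^2$. If $\alpha_0=\alpha(x_0)\le1/11$, then $\alpha(x_n)\le 1/7$ for all $n\le(1/\alpha_0-11)^2/8$. The factor $1/8$ is best possible (Theorem 4.1).

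Two related phenomena are known in other fields. In robotics, the continuous pseudoinverse control $\dot x=f'(x)^\dagger\dot b$ may fail to return to its starting point after a closed path $b$. This is governed by Lie brackets, see Shamir and Yomdin [15] and Roberts and Maciejewski [14]. It accounts for the antisymmetric part of the bilinear map (2.5) below, and is absent when $r=1$. The loss of conditioning comes from the symmetric part, which is due to the finite steps. In machine learning, gradient descent with label noise or with large steps drifts along a manifold of minimizers so as to decrease the trace or the top eigenvalue of the Hessian [3, 5, 12]. Theorem 3.3 is a counterpart of these results for Newton's method, with a different potential, and its proof uses an idea of Katzenberger [9]. The other theorems concern arbitrary bounded errors.

The paper is organized as follows. Section 2 introduces the notion of stability and analyzes one step of (1.3). The stability and drift theorems are proved in Section 3, and the bound on the number of steps in Section 4. Section 5 treats polynomial systems and some examples.

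## 2. Notions and Preliminary Results

We write $\mathbf B(\xi,R)$ for an open ball, $\Pi_E$ for the orthogonal projection onto a subspace $E$, and $\|\cdot\|_F$ for the Frobenius norm. Analytic means real analytic.

**Definition 2.1.** *A sequence satisfying* (1.3) *is called an $\varepsilon$-sequence. A point $\xi\in Z$ is called stable if for each $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-sequence with $\|x_0-\xi\|\le\varepsilon$ remains in $U\cap\mathbf B(\xi,\delta)$ for all $n$.*

In this section and the next we make the following assumption.

**(H)** *The map $f$ is of class $C^\infty$, and $\operatorname{rank}f'(x)=r$ on $U$ with $1\le r<m$. The set $M$ is the connected component of $Z$ containing a point $\xi_*$ with $a(\xi_*)<1$.*

Note that $a(\xi_*)=0$ if $\xi_*$ is a zero of $f$.

**Lemma 2.1.** (i) *$M$ is a smooth submanifold, closed in $U$, with tangent spaces $\ker f'(\xi)$. It is analytic if $f$ is.*

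(ii) *The vector $f(\xi)$, the space $E=\operatorname{im}f'(\xi)$ and the self-adjoint operator $T$ on $E$ defined by*

$$\langle Tu,v\rangle=-\big\langle f(\xi),\,f''(\xi)\big(f'(\xi)^\dagger u,f'(\xi)^\dagger v\big)\big\rangle \tag{2.1}$$

*do not depend on $\xi\in M$, and $\|T\|<1$.*

(iii) *In a neighborhood of $M$, the map $g=\Pi_Ef$ is a submersion into $E$ with zero set $M$ and $\ker g'=\ker f'$. Moreover, $f'(x)^\dagger(b-f(x))=g'(x)^\dagger\Delta$, where*

$$\Delta=\Pi_Eb+(T-\mathrm I)g(x)+O(\|g(x)\|^2+\|b\|^2). \tag{2.2}$$

*Proof.* Let $c=f(\xi_*)$, and let $M'$ be the component of $f^{-1}(c)$ containing $\xi_*$. By the rank theorem, $M'$ has the properties in (i), and $f$ maps a small neighborhood of any $\xi\in M'$ submersively onto an $r$-dimensional manifold through $c$. Since submersions are open, the germ of this manifold at $c$ is locally constant in $\xi$, hence constant on $M'$. So is its tangent space $E$. As $\xi_*\in Z$, we have $c\perp E$, and therefore $M'\subset Z$.

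Write the germ as a graph

$$\varphi(y)=c+y+\psi(y),\qquad y\in E,\quad \psi(y)\in E^\perp,\quad \psi(0)=0,\quad\psi'(0)=0.$$

Near $M'$ we have $f=\varphi\circ g$ with $g'$ surjective and $\varphi'$ injective, so that $f'^\dagger=g'^\dagger\varphi'(g)^\dagger$. The right side of (2.1) equals $-\langle c,\psi''(0)(u,v)\rangle$. Thus $T$ is constant on $M'$, and $\|T\|\le a(\xi_*)<1$. Furthermore,

$$\varphi'(y)^*\varphi(y)=(\mathrm I-T)y+O(\|y\|^2),\qquad \varphi'(y)^*\varphi'(y)=\mathrm I+O(\|y\|^2),$$

and $\varphi'(y)^\dagger=\Pi_E+O(\|y\|)$. This gives (2.2). Since $\mathrm I-T$ is invertible, (2.2) with $b=0$ shows that $Z$ coincides with $M'$ near each point of $M'$. Hence $M'$ is open and closed in $Z$, and $M'=M$. □

We now fix some notation. For $x$ near $M$, let $\pi(x)$ be the nearest point of $M$, and set

$$H(x)=g'(x)^\dagger,\qquad G(x)=\big(g'(x)g'(x)^*\big)^{-1},\qquad y(x)=f'(\pi(x))(x-\pi(x)).$$

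These maps are smooth, $H=g'^*G$, and $x=\pi(x)+H(\pi(x))y(x)$. For $\xi\in M$, $v\in E$ and small $y\in E$, put

$$P_\xi=\Pi_{\ker f'(\xi)},\qquad h_v(\xi)=\|f'(\xi)^\dagger v\|^2=\langle G(\xi)v,v\rangle,\qquad A(\xi,y)=P_\xi H\big(\xi+H(\xi)y\big).$$

Let $A_j(\xi,y)$ be the homogeneous part of degree $j$ in the Taylor expansion of $A(\xi,\cdot)$ at $0$. Clearly $A_0=0$. We write $B_\xi(u,v)=A_1(\xi,u)v$. The symbol $\nabla$ denotes the gradient on $M$. All $O$-terms below are uniform when the base point ranges over a compact subset of $M$.

**Lemma 2.2.** *Let $\xi\in M$, $x=\xi+H(\xi)y$ and $x'=x+H(x)\Delta$, where $\|y\|,\|\Delta\|\le\delta$ and $\delta$ is small. Then*

$$y(x')=y+\Delta+O(\delta^2), \tag{2.3}$$

$$\pi(x')=\xi+A(\xi,y)\Delta+O\big(\delta\|A(\xi,y)\Delta\|\big). \tag{2.4}$$

*Moreover, for $u,v\in E$ and $\tau\in\ker f'(\xi)$,*

$$\langle B_\xi(u,v),\tau\rangle=\big\langle f''(\xi)(\tau,H(\xi)u),\,G(\xi)v\big\rangle, \tag{2.5}$$

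$$B_\xi(v,v)=-\tfrac12\nabla h_v(\xi). \tag{2.6}$$

*Proof.* We have $\pi'(\xi)=P_\xi$ and $y'(\xi)=f'(\xi)$, so (2.3) is Taylor's formula. The point $x''=x'-A(\xi,y)\Delta$ differs from $\xi$ by a normal vector of length $O(\delta)$, whence $\pi(x'')=\xi$. On the segment from $x''$ to $x'$ we have $\pi'=P_\xi+O(\delta)$. This proves (2.4). Next,

$$\langle A(\xi,y)v,\tau\rangle=\langle G(x)v,\,g'(x)\tau\rangle,\qquad g'(x)\tau=g''(\xi)(\tau,H(\xi)y)+O(\|y\|^2),$$

which gives (2.5). Finally, differentiation of $G=(g'g'^*)^{-1}$ along $\tau$ yields

$$\partial_\tau h_v=-\big\langle\partial_\tau(g'g'^*)Gv,Gv\big\rangle=-2\big\langle g''(\tau,Hv),Gv\big\rangle,$$

and (2.6) follows. □

For an $\varepsilon$-sequence near $M$ we write $\xi_n=\pi(x_n)$ and $y_n=y(x_n)$.

**Lemma 2.3.** (i) *Let $K\subset M$ be compact. There is $C>0$ such that the following holds for all small $\varepsilon$. If an $\varepsilon$-sequence satisfies $\|x_0-\xi_0\|\le\varepsilon$ and $\xi_0,\dots,\xi_n\in K$, then $\|y_j\|\le C\varepsilon$ for $j\le n+1$, and*

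$$y_{n+1}=Ty_n+\Pi_Eb_n+O(\varepsilon^2), \tag{2.7}$$

$$\xi_{n+1}=\xi_n+B_{\xi_n}\big(y_n,(T-\mathrm I)y_n+\Pi_Eb_n\big)+O(\varepsilon^3). \tag{2.8}$$

(ii) *Every step $x\mapsto x'$ as in Lemma 2.2 is a step of* (1.3) *with an error of size $O(\delta)$.*

*Proof.* (i) Take $C\ge 2/(1-\|T\|)$ with $C\ge\max_K\|f'\|$, so that $\|y_0\|\le C\varepsilon$. Suppose that $\|y_n\|\le C\varepsilon$. Since $g(x_n)=y_n+O(\varepsilon^2)$, (2.2)–(2.4) give (2.7) and (2.8). Then $\|y_{n+1}\|\le(\|T\|C+1)\varepsilon+O(\varepsilon^2)\le C\varepsilon$, and the assertion follows by induction.

(ii) The vector $w=H(x)\Delta+f'(x)^\dagger f(x)$ is orthogonal to $\ker f'(x)$ and has length $O(\delta)$. Take $b=f'(x)w$. □

## 3. Stability and Drift Theorems

We begin with a lemma showing that arbitrarily small errors can steer the iterates along certain vector fields on $M$.

**Lemma 3.1.** *Let $k\ge1$, and suppose that $A_j$ vanishes identically on $M$ for all $j<k$. Let $\xi\in M$ be stable. Then, for all $u,v\in E$, the point $\xi$ is a Lyapunov stable equilibrium of the tangent vector field*

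$$V_{u,v}(\eta)=A_k(\eta,u)(v-u)-A_k(\eta,v)v,\qquad \eta\in M.$$

*In particular, $A_k(\xi,\cdot)=0$.*

*Proof.* For $\eta\in M$ and small $t>0$, define

$$z_1=\eta+tH(\eta)u,\qquad z_2=z_1+tH(z_1)(v-u),\qquad z_3=z_2+H(z_2)\Delta,$$

where $\Delta$ is chosen so that $g(z_3)=0$. The map $\Delta\mapsto g(z_2+H(z_2)\Delta)$ has value $tv+O(t^2)$ and derivative $\mathrm I$ at $0$. By the inverse function theorem such a $\Delta$ exists, with $\Delta=-tv+O(t^2)$. Thus $z_3\in M$.

We have $\pi(z_1)=\eta$ and $y(z_1)=tu$. Applying Lemma 2.2 twice, we get $y(z_2)=tv+O(t^2)$ and

$$\pi(z_2)=\eta+t^{k+1}A_k(\eta,u)(v-u)+O(t^{k+2}),$$

$$z_3=\pi(z_2)-t^{k+1}A_k(\eta,v)v+O(t^{k+2}).$$

Hence the map $S_t:\eta\mapsto z_3$ satisfies

$$S_t(\eta)=\eta+t^{k+1}\big(V_{u,v}(\eta)+O(t)\big).$$

It is a consistent one-step scheme for $V_{u,v}$ with step size $t^{k+1}$. Let $\gamma:[0,s]\to M$ be an integral curve of $V_{u,v}$. The discrete Gronwall inequality, applied in a compact neighborhood of the curve, shows that

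$$S_t^{\lfloor s/t^{k+1}\rfloor}(\gamma(0))\to\gamma(s)\qquad(t\to0).$$

By Lemma 2.3(ii), all the points constructed on the way belong to one $O(t)$-sequence starting at $\gamma(0)$.

Now let $\delta>0$ be small, and let $\varepsilon$ be as in Definition 2.1. It follows that every integral curve starting within $\varepsilon$ of $\xi$ stays in the compact set $M\cap\overline{\mathbf B}(\xi,\delta)$. Since $\delta$ is arbitrary, $\xi$ is a Lyapunov stable equilibrium. Finally, $V_{u,0}(\xi)=0$ gives $A_k(\xi,u)u=0$ for all $u$, and then $V_{u,v}(\xi)=0$ gives $A_k(\xi,u)v=0$. □

We shall use the following consequence of Łojasiewicz's gradient inequality: if $h$ is analytic near $\xi$, then all critical points of $h$ close enough to $\xi$ have the value $h(\xi)$. Its use in part (i) below follows Absil and Kurdyka [1].

**Theorem 3.1.** *Suppose that* (H) *holds, and let $\xi\in M$.*

(i) *If $\xi$ is stable, then*

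$$f''(\xi)(\tau,w)=0\qquad\text{for all }\tau\in\ker f'(\xi),\ w\in\ker f'(\xi)^\perp. \tag{3.1}$$

*If in addition $f$ is analytic, then $\xi$ is a local maximizer on $M$ of $\|f'(\cdot)^\dagger v\|$ for each $v\in\mathbb Y$, and hence of $\|f'(\cdot)^\dagger\|_F$.*

(ii) *If $f$ is analytic, $r=1$, and $\xi$ is a strict local maximizer of $\|f'(\cdot)^\dagger\|$ on $M$, then $\xi$ is stable.*

*Proof.* (i) Lemma 3.1 with $k=1$ gives $B_\xi=0$. By (2.5), $\Pi_Ef''(\xi)(\tau,w)=0$. Since $\Pi_{E^\perp}f'$ vanishes on $M$, we also have $\Pi_{E^\perp}f''(\xi)(\tau,w)=0$. This proves (3.1).

For the second assertion we may assume that $v\in E$. By (2.6), $V_{v,0}=\frac12\nabla h_v$. Choose a compact neighborhood $K$ of $\xi$ in $M$ in which all critical points of $h_v$ have the value $h_v(\xi)$. By Lemma 3.1, the trajectory of $\frac12\nabla h_v$ from any $\eta$ close enough to $\xi$ remains in $K$. It therefore accumulates at a critical point in $K$. As $h_v$ is nondecreasing along it, $h_v(\eta)\le h_v(\xi)$.

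(ii) Identify $E$ with $\mathbb R$, so that $H$ is a vector field with $g'H=1$. Put $h=\|f'^\dagger\|^2$ on $M$. For $x$ near $M$, let $p(x)\in M$ be the point obtained by following $H$ from $x$ for the time $-g(x)$, and let $\ell=h\circ p$. Then $\ell'H=0$ identically, and so $\ell''(H,H)=-\ell'(H'H)$. At $\eta\in M$ we have $p'(\eta)=P_\eta$, and (2.6) gives

$$\ell''(\eta)(H,H)=-\langle\nabla h(\eta),B_\eta(1,1)\rangle=\tfrac12\|\nabla h(\eta)\|^2.$$

Consequently, if $y(x)=O(\varepsilon)$ and $\Delta=O(\varepsilon)$, Taylor's formula yields

$$\ell(x+\Delta H(x))-\ell(x)=\Delta^2\Big(\tfrac14\|\nabla h(p(x))\|^2+O(\varepsilon)\Big). \tag{3.2}$$

Let $\delta$ be so small that $K=M\cap\overline{\mathbf B}(\xi,\delta)$ is compact, and that $h<h(\xi)$ and $\nabla h\ne0$ on $K\setminus\{\xi\}$. Choose $\kappa>0$ such that

$$K'=\{\eta\in K:\ h(\eta)\ge h(\xi)-2\kappa\}\subset\mathbf B(\xi,\delta/2).$$

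We claim that $p(x_n)\in K'$ and $\xi_n\in K$ for all $n$, if $\varepsilon$ is small and $\|x_0-\xi\|\le\varepsilon$. This is clear for $n=0$. Suppose that it holds up to $n$. By Lemma 2.3, the points $x_n$, $x_{n+1}$, $\xi_{n+1}$ and $p(x_{n+1})$ are within $O(\varepsilon)$ of $p(x_n)$. In particular, the last two lie in $K$.

If $\ell(x_n)\ge h(\xi)-\kappa$, then $\ell(x_{n+1})\ge h(\xi)-\kappa-O(\varepsilon)$. Otherwise $\|\nabla h(p(x_n))\|$ is bounded below by a positive constant independent of $n$ and $\varepsilon$, and (3.2) gives $\ell(x_{n+1})\ge\ell(x_n)$. In both cases $p(x_{n+1})\in K'$. The claim follows, and $\|x_n-\xi\|\le\delta/2+O(\varepsilon)<\delta$ for all $n$. □

**Remark 3.1.** Let $\dim\mathbb Y=r\ge2$. The 2-jets of rank $r$ that satisfy $f=0$ and (3.1) form a submanifold of codimension $r+r^2(m-r)>m$. By Thom's transversality theorem, a generic smooth underdetermined system of two or more equations has no stable regular zero.

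We say that $f$ has *parallel level sets near $M$* if

$$\ker f'(x)=\ker f'(\pi(x))\qquad\text{for all $x$ in a neighborhood of }M. \tag{3.3}$$

**Theorem 3.2.** *Suppose that* (H) *holds and that $f$ is analytic.*

(i) *If* (3.3) *holds, then every $\xi\in M$ is stable. Moreover, for small $\varepsilon$, each $\varepsilon$-sequence with $\|x_0-\xi\|\le\varepsilon$ satisfies $\pi(x_n)=\pi(x_0)$ and $\|x_n-\xi\|=O(\varepsilon)$ uniformly in $n$.*

(ii) *If* (3.3) *fails, then the stable points of $M$ lie in a proper analytic subset of $M$. In particular, they form a nowhere dense set of measure zero in $M$.*

*Proof.* Since $\operatorname{im}H(x)=\ker f'(x)^\perp$, and all the kernels have the same dimension, (3.3) means that $A(\xi,y)=0$ for $\xi\in M$ and small $y$. In that case (2.4) gives $\xi_{n+1}=\xi_n$, and (i) follows from Lemma 2.3 by induction.

Suppose that (3.3) fails. As $A$ is analytic, there is a least $k\ge1$ such that $A_k$ does not vanish identically on $M$. Its coefficients are analytic functions on the connected manifold $M$, and by Lemma 3.1 they all vanish at every stable point. □

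The errors in Lemma 3.1 were chosen on purpose. The next theorem shows that random errors also produce a drift. Define

$$\Phi(\xi)=\big\|f'(\xi)^\dagger(\mathrm I+T)^{-1/2}\big\|_F^2,\qquad \xi\in M, \tag{3.4}$$

where the operator acts on $E$. If $M$ consists of zeros of $f$, then $T=0$ and $\Phi=\|f'^\dagger\|_F^2$.

**Theorem 3.3.** *Suppose that* (H) *holds. Let $b_n=\varepsilon\omega_n$, where the $\omega_n$ are independent random vectors with $\|\omega_n\|\le1$, mean zero and covariance $\vartheta\,\mathrm I_{\mathbb Y}$, $\vartheta>0$. Let $x_0\in M$, and let $\gamma:[0,t_1]\to M$ solve*

$$\dot\gamma=\frac{\vartheta}{2}\nabla\Phi(\gamma),\qquad\gamma(0)=x_0. \tag{3.5}$$

*Then, for each fixed $\delta>0$, with probability $1-O(\varepsilon^2)$ the sequence* (1.3) *satisfies*

$$\|x_n-\gamma(n\varepsilon^2)\|\le\delta\qquad\text{for all }n\le t_1/\varepsilon^2.$$

*Proof.* Following the idea of [9], we add to $\xi_n$ the displacement that the exact iteration would still produce. Consider the quadratic map

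$$Q_\xi(y)=\sum_{j\ge0}B_\xi\big(T^jy,(T-\mathrm I)T^jy\big),\qquad y\in E.$$

It depends smoothly on $\xi$ and satisfies

$$Q_\xi(y)=B_\xi(y,(T-\mathrm I)y)+Q_\xi(Ty). \tag{3.6}$$

Let $e_1,\dots,e_r$ be orthonormal eigenvectors of $T$, with eigenvalues $\lambda_i$. By (2.6),

$$\sum_iQ_\xi(e_i)=\sum_i\frac{\lambda_i-1}{1-\lambda_i^2}B_\xi(e_i,e_i)=\sum_i\frac{\nabla h_{e_i}(\xi)}{2(1+\lambda_i)}=\frac12\nabla\Phi(\xi). \tag{3.7}$$

Let $K$ be a compact neighborhood of the curve $\gamma$ in $M$. Let $\nu$ be the smaller of $\lfloor t_1/\varepsilon^2\rfloor$ and the first index at which $\xi_n\notin K$. Put $w_n=\xi_n+Q_{\xi_n}(y_n)$ and $\bar\omega_n=\Pi_E\omega_n$. For $n<\nu$, (2.7), (2.8) and (3.6) give

$$w_{n+1}-w_n=\varepsilon^2Q_{\xi_n}(\bar\omega_n)+\varepsilon\big(B_{\xi_n}(y_n,\bar\omega_n)+Q_{\xi_n}'(Ty_n)\bar\omega_n\big)+O(\varepsilon^3).$$

Condition on $\omega_0,\dots,\omega_{n-1}$. The second term on the right has mean zero. By (3.7), the first has mean $\varepsilon^2V(\xi_n)$, where $V=\frac\vartheta2\nabla\Phi$. Both terms are $O(\varepsilon^2)$. Summing, we obtain

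$$\xi_n=x_0+\varepsilon^2\sum_{j<n}V(\xi_j)+R_n+O(\varepsilon),\qquad n\le\nu,$$

where $R_n$ is a martingale, stopped at $\nu$, with $R_0=0$ and increments $O(\varepsilon^2)$. By Doob's inequality, $R^*=\max_n\|R_n\|$ satisfies $\mathbb E(R^*)^2=O(\varepsilon^2)$.

Since $V$ is Lipschitz on $K$, the discrete Gronwall inequality gives

$$\|\xi_n-\gamma(n\varepsilon^2)\|\le C(\varepsilon+R^*),\qquad n\le\nu.$$

By Chebyshev's inequality, with probability $1-O(\varepsilon^2)$ the right side is smaller than both $\delta/2$ and the distance from the curve to $M\setminus K$. On this event $\nu=\lfloor t_1/\varepsilon^2\rfloor$. As $\|x_n-\xi_n\|=O(\varepsilon)$, the proof is complete. □

## 4. Lifetime Theorem

The drift can increase $\|f'(x_n)^\dagger\|$ until the errors are no longer small for the system. We now determine how soon this can happen. Assumption (H) is not used in this section. Instead we use the radius Lipschitz condition of [16] with a constant $L>0$, at each zero $\xi\in U$ of $f$:

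$$\|f'(x)-f'(\xi+t(x-\xi))\|\le L(1-t)\|x-\xi\|,\qquad x\in U,\quad 0\le t\le1. \tag{4.1}$$

It holds, in particular, if $U$ is convex and $f'$ has Lipschitz constant $L$. The size of the errors relative to the system is measured by

$$\alpha(x)=L\varepsilon\|f'(x)^\dagger\|^2.$$

**Theorem 4.1.** (i) *Let $f(\xi_0)=0$ and $\operatorname{rank}f'(\xi_0)=r\ge1$. Suppose that $f$ is continuously differentiable on $U=\mathbf B\big(\xi_0,(L\|f'(\xi_0)^\dagger\|)^{-1}\big)$, that $\operatorname{rank}f'\le r$ on $U$, and that* (4.1) *holds at each zero in $U$. Assume that $\alpha_0=\alpha(\xi_0)\le1/11$, and put*

$$N=\frac18\Big(\frac1{\alpha_0}-11\Big)^2,\qquad u_n=11+\sqrt{8(N-n)},\qquad\sigma_n=\sqrt{L\varepsilon u_n}.$$

*Then every $\varepsilon$-sequence with $x_0=\xi_0$ satisfies, for all $n\le N$,*

$$x_n\in U,\qquad\alpha(x_n)\le\frac1{u_n-4}\le\frac17,\qquad d\big(x_n,f^{-1}(0)\big)\le\frac{2\varepsilon}{\sigma_n}. \tag{4.2}$$

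(ii) *The factor $1/8$ is best possible. Let $f(p,q)=pq$, $x_0=\xi_0=(1,0)$ and $b_n=(-1)^n\varepsilon$ with $\varepsilon\le1/11$, so that $L=1$ and $\alpha_0=\varepsilon$. Then $\alpha(x_n)>1/7$ for some*

$$n\le\frac1{8\alpha_0^2(1-10\alpha_0)}+\frac1{6\alpha_0}+1. \tag{4.3}$$

*Proof.* (i) Note that $u_0=1/\alpha_0$ and $\sigma_0=\|f'(\xi_0)^\dagger\|^{-1}$. We prove by induction that there are zeros $\xi_n$ such that the $r$-th singular value of $f'(\xi_n)$ is at least $\sigma_n$, and

$$\|\xi_n-\xi_0\|\le\frac{\sigma_0-\sigma_n}{L},\qquad x_n-\xi_n\perp\ker f'(\xi_n),\qquad\|x_n-\xi_n\|\le\frac{\sigma_n}{L(u_n-4)}. \tag{4.4}$$

This is trivial for $n=0$. Assume it for some $n\le N-1$.

Replacing $f$ by $z\mapsto L\sigma_n^{-2}f(\sigma_nz/L)$, we may suppose that $L=\sigma_n=1$ and $\varepsilon=1/u$, where $u=u_n>11$. Write

$$x=x_n,\quad x'=x_{n+1},\quad\xi=\xi_n,\quad e=x-\xi,\quad J=f'(x),\quad D=\frac1{u-4}<\frac17.$$

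Then $\mathbf B(\xi,1)\subset U$, $\|e\|\le D$ and $\|J-f'(\xi)\|\le D$. Hence $J$ has rank $r$ and $\|J^\dagger\|\le1/(1-D)$. By (4.1), $f(x)=Je+\rho$ with $\|\rho\|\le D^2/2$. Thus

$$x'-\xi=(\mathrm I-J^\dagger J)e+J^\dagger(b_n-\rho).$$

We have $e=f'(\xi)^*w$ with $\|w\|\le D$. Since $(\mathrm I-J^\dagger J)J^*=0$, the first term has norm at most $D^2$. Therefore

$$\|x'-\xi\|\le D^2+\frac{1/u+D^2/2}{1-D}\le D. \tag{4.5}$$

Indeed, $1/u=D/(1+4D)$, so the last inequality is equivalent to $\frac32D-9D^2+4D^3\ge0$, which holds for $D\le1/6$.

The step $x'-x$ has length at most $2D$ and is orthogonal to $\ker J$. Hence $x'-x=J^*w'$ with $\|w'\|\le2D/(1-D)$. Let $P=\Pi_{\ker f'(\xi)}$. As $Pe=0$ and $Pf'(\xi)^*=0$,

$$\|P(x'-\xi)\|=\|P(J-f'(\xi))^*w'\|\le\frac{2D^2}{1-D}. \tag{4.6}$$

By (4.5), there is a zero $\xi'$ nearest to $x'$. It satisfies $\|x'-\xi'\|\le D$, and $z=\xi'-\xi$ has length at most $2D$. The $r$-th singular value of $f'(\xi')$ is at least $1-\|z\|\ge1-2D$. By the rank theorem, the zero set near $\xi'$ is a $C^1$ manifold whose tangent space at $\xi'$ is $\ker f'(\xi')$. Consequently $x'-\xi'\perp\ker f'(\xi')$.

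We now estimate $z$ by an argument of Federer [7]. Since $\xi$ and $\xi'$ are zeros, (4.1) shows that $\|f'(\xi)z\|$ and $\|f'(\xi')z\|$ are at most $\|z\|^2/2$. So the component of $z$ orthogonal to either kernel has norm at most $\|z\|^2/(2(1-2D))$. Together with (4.5) and (4.6), this gives

$$\|z\|^2=\langle z,x'-\xi\rangle-\langle z,x'-\xi'\rangle\le\frac{2D^2}{1-D}\|z\|+\frac{D}{1-2D}\|z\|^2.$$

It follows that

$$\|z\|\le\frac{2D^2}{1-3D}=\frac{2}{(u-4)(u-7)}\le\frac2{u(u-11)}.$$

On the other hand, $(u-11)^2-(u_{n+1}-11)^2=8$ implies $u-u_{n+1}\ge4/(u-11)$. Hence

$$\|z\|\le\frac{u-u_{n+1}}{2u}\le1-\sqrt{u_{n+1}/u}.$$

Set $\xi_{n+1}=\xi'$ and return to the original scale. The last inequality says that $L\|\xi_{n+1}-\xi_n\|\le\sigma_n-\sigma_{n+1}$. This gives the bound on the singular value and the first relation in (4.4) for $n+1$. The second has been proved. The third follows from $\|x'-\xi'\|\le D$, because $\sqrt u/(u-4)$ decreases with $u$. The induction is complete.

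By (4.4), $x_n\in U$ and

$$\|x_n-\xi_n\|\le\frac{\varepsilon}{\sigma_n}\cdot\frac{u_n}{u_n-4}\le\frac{2\varepsilon}{\sigma_n},\qquad\frac1{\alpha(x_n)}\ge u_n\Big(1-\frac1{u_n-4}\Big)^2\ge u_n-4.$$

This proves (4.2).

(ii) Write $x_n=(p_n,q_n)$ and

$$F_n=p_nq_n,\qquad S_n=p_n^2+q_n^2,\qquad W_n=p_n^2-q_n^2,\qquad\theta_n=\frac{F_n-b_n}{S_n}.$$

Then $\alpha(x_n)=\varepsilon/S_n$, $S_n^2=W_n^2+4F_n^2$ and $x_{n+1}=(p_n-\theta_nq_n,\,q_n-\theta_np_n)$. Hence

$$F_{n+1}=b_n+\theta_n^2F_n,\qquad W_{n+1}=(1-\theta_n^2)W_n.$$

The second identity is familiar from gradient descent on a product of two scalars, see, e.g., [8].

Let $\nu\le\infty$ be the first index with $\alpha(x_\nu)>1/7$. By induction, for $n<\nu$ we have $|F_n|\le\varepsilon$, $F_nb_n\le0$, and

$$|\theta_n|\le2\alpha(x_n),\qquad|F_{n+1}|\ge\varepsilon\big(1-4\alpha(x_n)^2\big),\qquad0<W_{n+1}\le W_n\le1.$$

For $1\le n<\nu$, the number $\kappa_n=\min\{1/7,\varepsilon/W_n\}$ bounds both $\alpha(x_{n-1})$ and $\alpha(x_n)$. Therefore

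$$\begin{aligned}W_n^2-W_{n+1}^2&=\Big(1-\frac{4F_n^2}{S_n^2}\Big)(\varepsilon+|F_n|)^2(2-\theta_n^2)\\&\ge8\varepsilon^2(1-4\kappa_n^2)(1-2\kappa_n^2)^3\ge8\varepsilon^2(1-10\kappa_n^2).\end{aligned}$$

The decrements with $W_n^2\ge\varepsilon$ are at least $8\varepsilon^2(1-10\varepsilon)$ each, and their sum is at most $1$. The others are at least $6\varepsilon^2$ each, and their sum is at most $\varepsilon$. Counting both kinds gives (4.3). □

**Remark 4.1.** Adding up the lengths of the steps would guarantee only on the order of $1/\alpha_0$ steps. The true order $1/\alpha_0^2$ shows that the drift is negligible when the errors in a well conditioned system are at the level of rounding. It matters for noisy residuals: if $\alpha_0=10^{-3}$, the worst case lies between $122{,}000$ and $127{,}000$ steps.

**Remark 4.2.** The proof uses (4.1) only for $\|x-\xi\|\le2\sigma_n/(L(u_n-4))\le\sqrt{\varepsilon/L}$. Hence part (i) also applies under the radius Lipschitz condition of [16] with a nondecreasing average $\tilde L(\cdot)$ at each zero, for any constant $L$ with $L\ge\tilde L(\sqrt{\varepsilon/L})$.

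## 5. Applications

We first identify the solution manifolds that can occur in the stable case of Theorem 3.2 when $f$ is analytic on the whole space. Recall that a submanifold of $\mathbb X$ is *isoparametric* if its normal bundle is flat and its principal curvatures along each parallel normal field are constant. The closed connected isoparametric hypersurfaces are the hyperplanes, spheres and spherical cylinders, see [13]. The geometric step in the following proof is close to a theorem of Alexandrino [2] on analytic transnormal maps; we include the short argument.

**Corollary 5.1.** *Let $f$ be analytic on all of $\mathbb X$, for example a polynomial map. Let $U$ be the set where $f'$ has its maximal rank $r$, and suppose that* (H) *holds. If the stable points have positive measure in $M$, then $M$ is isoparametric and closed in $\mathbb X$. In particular, if $r=1$, then $M$ is a hyperplane, a sphere or a spherical cylinder.*

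*Proof.* By Theorems 3.2 and 3.1, (3.3) holds, and (3.1) holds at every point of $M$. For $v\in E$, consider the normal field $\nu_v(\xi)=f'(\xi)^*v$. By (3.1), its derivatives along $M$ are tangent to $M$. So these fields are parallel, and they span the normal bundle, which is thus flat. Their inner products are constant, so the singular values of $f'$ are constant on $M$. Hence $\overline M\subset U$, and $M$ is closed.

By (3.3), $f'(\xi+\nu_v(\xi))$ annihilates $\ker f'(\xi)$ for small $v$. By analyticity it does so for all $v$. It follows that $F(v)=f(\xi+\nu_v(\xi))$ does not depend on $\xi\in M$.

Fix $v$. Since $F'(0)$ has rank $r$, so does $F'(tv)$ for all real $t$ outside a countable set $\Lambda$. For $t\notin\Lambda$ and all $\xi\in M$, we therefore have $\xi+t\nu_v(\xi)\in U$ and

$$P_\xi=\Pi_{\ker f'(\xi+t\nu_v(\xi))}.$$

Suppose that $\tau+t\,\partial_\tau\nu_v=0$ for a tangent vector $\tau$ and some $t\notin\Lambda$. The last identity gives $\partial_\tau P=0$. Differentiating $P\nu_v=0$, we get $\tau=-tP\,\partial_\tau\nu_v=0$. Thus the reciprocal of every nonzero principal curvature along $\nu_v$ lies in $\Lambda$. The ordered principal curvatures are continuous on the connected set $M$ and take countably many values. Hence they are constant. □

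Next we consider homogeneous systems, for which the flow (3.5) reaches the singular set in finite time.

**Corollary 5.2.** *Let $f$ be a homogeneous polynomial map of degree $d\ge2$ whose derivative has maximal rank $r$, $1\le r<m$. Let $\xi_0$ be a zero with $\operatorname{rank}f'(\xi_0)=r$. Then $\xi_0$ is not stable. Moreover, let $x_0=\xi_0$, and let the errors be as in Theorem 3.3. For each fixed $C>0$, with probability $1-O(\varepsilon^2)$ we have $\|f'(x_n)^\dagger\|_F>C$ for some*

$$n\le\frac{\|\xi_0\|^2}{2(d-1)\vartheta\,\varepsilon^2\,\|f'(\xi_0)^\dagger\|_F^2}.$$

*Proof.* Assumption (H) holds with $U=\{x:\operatorname{rank}f'(x)=r\}$ and $\xi_*=\xi_0$, and $M$ is invariant under positive dilations. By Euler's identity, $\xi_0\in\ker f'(\xi_0)$ and $f''(\xi_0)(\xi_0,\cdot)=(d-1)f'(\xi_0)$. So (3.1) fails.

The function $\Phi=\|f'^\dagger\|_F^2$ is homogeneous of degree $-2(d-1)$ and nondecreasing along (3.5). Hence

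$$\frac{d}{dt}\|\gamma\|^2=-2(d-1)\vartheta\,\Phi(\gamma)\le-2(d-1)\vartheta\,\Phi(\xi_0).$$

The maximal time of existence $t_*$ is therefore at most $\|\xi_0\|^2/(2(d-1)\vartheta\Phi(\xi_0))$. As $t\to t_*$, the curve leaves the compact set $\{\xi\in M:\|\xi\|\le\|\xi_0\|,\ \Phi(\xi)\le C^2\}$. Thus $\Phi(\gamma(t_1))>C^2$ for some $t_1<t_*$. The assertion follows from Theorem 3.3 and the continuity of $f'^\dagger$ on $U$. □

We end with three examples.

**Example 5.1.** Let $f(x)=\sum_{i=1}^m x_i^2/a_i^2-1$, where $a_1>a_2\ge\dots\ge a_m>0$. On the ellipsoid $f=0$, the only local minimizers of $\|f'\|$ are $(\pm a_1,0,\dots,0)$, and they are strict. By Theorem 3.1, these two worst conditioned zeros are stable and no other zero is.

**Example 5.2.** On the space of symmetric $k\times k$ matrices, $k\ge2$, let $f(X)=(\operatorname{tr}X^j-c_j)_{1\le j\le k}$. If $X$ has distinct eigenvalues, then $\ker f'(X)^\perp$ consists of the matrices that are diagonal in the eigenbasis of $X$. So (3.3) holds, and every zero with distinct eigenvalues is stable.

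**Example 5.3.** On the invertible $k\times k$ matrices, $k\ge2$, let $f(X)=X^{\mathsf T}X-\mathrm I$. Then (1.1) is the polar iteration $X\mapsto\frac12(X+X^{-\mathsf T})$, which converges to the nearest orthogonal matrix. All zeros are equally well conditioned, so the drift (3.5) vanishes. However, at an orthogonal matrix $Q$, the tangent and normal vectors are $Q\Omega$ and $QS$ with $\Omega$ skew-symmetric and $S$ symmetric, and

$$f''(Q)(Q\Omega,QS)=S\Omega-\Omega S.$$

Hence (3.1) fails, and no zero is stable.
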